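# A SHORT PROOF OF THE SUSARLA–KUMAR THEOREM ON KERNEL ESTIMATION OF PARTIAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Kernel estimates of a density are asymptotically unbiased because a rescaled kernel acts as an approximate identity. Parzen (1962) used this on the line and Cacoullos (1966) in $R^k$, and Johns and Van Ryzin (1972) estimated a first derivative as well. Susarla and Kumar (1975), cited below as SK, treated derivatives of any order $\nu$ of the average density of independent observations. From a kernel $K$ they built a second kernel $K^*$, given in (3.1) below. Their main theorem (Theorem 3.1 of SK) states that, as $\varepsilon\to0$,

$$\varepsilon^{-(\nu+k)}\int K^*(u/\varepsilon)f(x+u)\,du\;\longrightarrow\;\frac{\partial^\nu f}{\partial x_i^\nu}(x)\int K(u)u_i^\nu\,du .$$

Here $K$ is bounded with finite absolute moments through order $\nu$, and the $\nu$th order partial derivatives of $f$ are bounded and are continuous at $x$.

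The proof in SK computes all moments of $K^*$ through order $\nu$ from a binomial identity, expands $f$ by the multivariate Taylor formula, and estimates each remainder near to and far from the origin. Moments and Taylor expansion are also the usual route in later work, such as that of Singh (1977). Dominated convergence can shorten the last step, but the first two remain. The other usual route is integration by parts, as in Strähl, Ziegel and Dümbgen (2018). It needs a differentiable kernel, whereas the theorem allows step functions.

This paper proves the theorem by one substitution, the one-variable mean value theorem and dominated convergence. The proof uses no binomial identity, no moment of $K^*$, no Taylor expansion and no splitting of the domain. It also needs neither boundedness of $K$ nor continuity of any $\nu$th order derivative other than the one being estimated.

The ingredients are old. SK designed $K^*$ from divided differences, and they apply the same substitution to monomials when computing its moments. Writing a binomial sum of dilated kernels as an averaged difference is a classical device of approximation theory. In density estimation it underlies the kernels of Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2014), and the bias formula of Mynbaev and Martins-Filho (2010), which is the closest argument known to me. Mynbaev, Martins-Filho and Aipenova (2016) pass from there to derivatives by differentiating the kernel. The contribution here is the observation that the difference itself supplies the derivative, so that the device proves the whole theorem. I have not found this proof in the literature.

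We also derive the statistical consequences given in SK, and these need a correction. With continuity assumed only for each density separately, the assertions of asymptotic unbiasedness and quadratic mean consistency in SK are false, and so is the assertion of asymptotic normality when $\nu=0$. We prove them under an equicontinuity condition, which is automatic for identically distributed observations. For $\nu\ge1$, asymptotic normality needs no added condition.

Section 2 fixes notation. Section 3 proves the main theorem and then its consequences. Section 4 gives the counterexample, and Section 5 records two extensions.

## 2. Notation

Let $X_1,X_2,\dots$ be independent random vectors in $R^k$ whose Lebesgue densities $p_1,p_2,\dots$ lie in a family $\mathscr F$. Put $\bar p=n^{-1}\sum_{j=1}^np_j$. We fix a point $x$, a coordinate $i$ with unit vector $e_i$, and an integer $\nu\ge0$. We write $f_i^{(\nu)}$ for the $\nu$th partial derivative of $f$ in the $i$th coordinate. Saying that $f$ has bounded partials of order $m$ means that its partial derivatives through order $m$ exist everywhere and that those of order exactly $m$ are bounded.

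The difference operator in the $i$th coordinate is $\Delta_hf(y)=f(y+he_i)-f(y)$. Its $\nu$th power is

$$\Delta_h^\nu f(y)=\sum_{r=0}^\nu(-1)^r\binom\nu r f\big(y+(\nu-r)he_i\big).$$

All functions are assumed measurable, and unmarked integrals are over $R^k$. The bandwidth $\varepsilon=\varepsilon(n)>0$ tends to zero. The letter $C$ denotes a constant that does not depend on $n$ or on the choice of $p\in\mathscr F$.

## 3. Results

The conditions on the kernel $K:R^k\to R^1$ are those of SK, with absolute moments written in terms of the Euclidean norm. The last two involve an integer $s>\nu$ and are used only in Section 3d.

- (A₁) $K$ is bounded.
- (A₂) $\int|K(u)|(1+\|u\|)^\nu du<\infty$.
- (A₃) $\int K(u)Q(u)\,du=0$ for every monomial $Q$ of degree $\nu+1,\dots,s-1$.
- (A₄) $\int|K(u)|\,\|u\|^s du<\infty$.

Let $J_r$ be the linear map that divides the $i$th coordinate by $\nu-r+1$ and leaves the others fixed. Define

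$$K^*(u)=\sum_{r=0}^\nu(-1)^r\binom\nu r(\nu-r+1)^{-1}K(J_ru). \tag{3.1}$$

Each of (A₁) and (A₂) passes from $K$ to $K^*$. Put

$$T_\varepsilon f(x)=\varepsilon^{-(\nu+k)}\int K^*(u/\varepsilon)f(x+u)\,du .$$

The SK estimator of $\bar p_i^{(\nu)}(x)$ is

$$\hat p(x)=(n\varepsilon^{\nu+k})^{-1}\sum_{j=1}^nK^*\big((X_j-x)/\varepsilon\big), \tag{3.2}$$

and its mean is $T_\varepsilon\bar p(x)$. The conditions on the family are the following.

- (B₁) The partials of order $\nu$ of the members of $\mathscr F$ are bounded by a common constant.
- (B₂) $\sup_{p\in\mathscr F}p(x)<\infty$.
- (B₃) $\omega(t)=\sup_{p\in\mathscr F}\sup_{\|y-x\|\le t}|p_i^{(\nu)}(y)-p_i^{(\nu)}(x)|$ tends to zero as $t\to0$.

The first two are in SK, and we shall see that (B₂) follows from (B₁). The equicontinuity condition (B₃) is the addition. When $\mathscr F$ is finite, it says only that each $p_i^{(\nu)}$ is continuous at $x$.

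### 3a. Asymptotic unbiasedness of $\hat p$

**THEOREM 3.1.** *Let $f$ have bounded partials of order $\nu$, and let $f_i^{(\nu)}$ be continuous at $x$. If $K$ satisfies* (A₂)*, then, as $\varepsilon\to0$,*

$$T_\varepsilon f(x)\to f_i^{(\nu)}(x)\int K(u)u_i^\nu\,du. \tag{3.3}$$

**REMARK.** This contains Theorem 3.1 of SK, which assumes in addition (A₁) and the continuity at $x$ of every partial of order $\nu$.

**PROOF.** If the first partials of a function are $O((1+\|y\|)^m)$, the mean value theorem along coordinate segments shows that the function is $O((1+\|y\|)^{m+1})$. Hence $f(y)=O((1+\|y\|)^\nu)$, and by (A₂) the integrals below converge absolutely.

Insert (3.1) into $T_\varepsilon f(x)$, and in the $r$th term substitute

$$u=\varepsilon J_r^{-1}v=\varepsilon v+(\nu-r)\varepsilon v_ie_i .$$

The Jacobian $\varepsilon^k(\nu-r+1)$ cancels the factor $\varepsilon^{-k}(\nu-r+1)^{-1}$. Summing over $r$ gives

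$$T_\varepsilon f(x)=\int K(v)\,\varepsilon^{-\nu}(\Delta_{\varepsilon v_i}^\nu f)(x+\varepsilon v)\,dv. \tag{3.4}$$

By the mean value theorem, $\Delta_hg(y)=h\,g_i^{(1)}(y+\theta he_i)$ for some $\theta\in[0,1]$. Since $\Delta_h$ commutes with differentiation, $\nu$ applications give $\Delta_h^\nu f(y)=h^\nu f_i^{(\nu)}(y+the_i)$ for some $t\in[0,\nu]$. Thus, for each $v$,

$$\varepsilon^{-\nu}(\Delta_{\varepsilon v_i}^\nu f)(x+\varepsilon v)=v_i^\nu f_i^{(\nu)}(\xi)\quad\text{for some $\xi$ with }\|\xi-x\|\le(\nu+1)\varepsilon\|v\|. \tag{3.5}$$

The integrand in (3.4) therefore tends to $K(v)v_i^\nu f_i^{(\nu)}(x)$ and is bounded in absolute value by $|K(v)v_i^\nu|\sup|f_i^{(\nu)}|$. Dominated convergence gives (3.3). ∎

The same two formulas handle a function that changes with $n$.

**COROLLARY 3.1.** *Assume* (A₂), (B₁), (B₃) *and $\int K(u)u_i^\nu du=1$. Then $E[\hat p(x)]-\bar p_i^{(\nu)}(x)\to0$.*

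**PROOF.** By (3.4) and (3.5) with $f=\bar p$,

$$\big|E[\hat p(x)]-\bar p_i^{(\nu)}(x)\big|\le\int|K(v)v_i^\nu|\;\omega\big((\nu+1)\varepsilon\|v\|\big)\,dv .$$

The function $\omega$ is monotone, and it is bounded by (B₁). By (B₃) and dominated convergence, the integral tends to zero. ∎

### 3b. Quadratic mean consistency of $\hat p$

The second theorem of SK is also a matter of dominated convergence.

**THEOREM 3.2.** *Under the conditions of Theorem 3.1 and* (A₁)*, for every $\delta\ge1$,*

$$\varepsilon^{-k}\int|K^*(u/\varepsilon)|^\delta f(x+u)\,du\to f(x)\int|K^*(u)|^\delta du .$$

**PROOF.** The left side equals $\int|K^*(v)|^\delta f(x+\varepsilon v)\,dv$. For $\varepsilon\le1$, the growth bound on $f$ and (A₁) show that the integrand is dominated by a multiple of $|K^*(v)|(1+\|v\|)^\nu$. Also $f$ is continuous at $x$: this is assumed if $\nu=0$, and otherwise its first partials are locally bounded. ∎

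For the variance we need a bound that is uniform over $\mathscr F$. Here and in Section 3d we use Taylor's theorem in the following form. If the partials of order $m\ge1$ of $g$ are bounded by $M$, those of order $m-1$ are Lipschitz, and the Taylor polynomial $P$ of degree $m-1$ at $y$ satisfies

$$|g(y+u)-P(u)|\le C_{k,m}M\|u\|^m. \tag{3.6}$$

**LEMMA 3.1.** *Under* (B₁)*, the members of $\mathscr F$ and their partials through order $\nu$ are bounded by a common constant. In particular, if $\nu\ge1$, the members of $\mathscr F$ have a common Lipschitz constant.*

**PROOF.** The case $\nu=0$ is (B₁). Otherwise apply (3.6) with $g=p$ and $m=\nu$. Since $p$ is a density, $\int_{\|u\|\le1}|P(u)|\,du\le C$, uniformly in $p$ and $y$. All norms on the polynomials of degree less than $\nu$ are equivalent, so the coefficients of $P$ are uniformly bounded. Up to factorials, these are the derivatives of $p$ at $y$ of order less than $\nu$. ∎

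**COROLLARY 3.2.** *Assume the conditions of Corollary 3.1,* (A₁) *and $n\varepsilon^{2\nu+k}\to\infty$. Then $\hat p(x)-\bar p_i^{(\nu)}(x)\to0$ in quadratic mean.*

**PROOF.** The bias tends to zero by Corollary 3.1. By independence and Lemma 3.1,

$$\operatorname{var}\hat p(x)\le\frac1{n\varepsilon^{2\nu+k}}\int K^*(v)^2\,\bar p(x+\varepsilon v)\,dv\le\frac C{n\varepsilon^{2\nu+k}}, \tag{3.7}$$

which also tends to zero. ∎

### 3c. Asymptotic normality of $\hat p$

We use the following case of Lindeberg's theorem (Billingsley (1995), Theorem 27.2). For $\sigma=0$ it follows from Chebyshev's inequality.

**LEMMA 3.2.** *For each $n$, let $W_{n1},\dots,W_{nn}$ be independent, with $|W_{nj}|\le b_n$ for constants $b_n\to0$. If $\sum_j\operatorname{var}W_{nj}\to\sigma^2<\infty$, then $\sum_j(W_{nj}-E[W_{nj}])$ converges in law to $N(0,\sigma^2)$.*

**COROLLARY 3.3.** *Let $x_1\ne x_2$. Assume* (A₁), (A₂), (B₁)*, $n\varepsilon^k\to\infty$, and $\bar p(x_N)\to c(x_N)$ for $N=1,2$. If $\nu=0$, assume also* (B₃) *at both points. Then the variables*

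$$(n\varepsilon^{2\nu+k})^{1/2}\big(\hat p(x_N)-E[\hat p(x_N)]\big),\qquad N=1,2,$$

*converge jointly in law to independent centred normal variables with variances $c(x_N)\int K^*(u)^2du$.*

**NOTE.** The further conditions in SK, that $K$ vanish at infinity and that $n\varepsilon^{2\nu+k}\to\infty$, are not needed.

**PROOF.** Fix real numbers $a_1,a_2$ and put

$$W_{nj}=(n\varepsilon^k)^{-1/2}\sum_{N=1}^2a_NK^*\big((X_j-x_N)/\varepsilon\big).$$

Then $|W_{nj}|\le C(n\varepsilon^k)^{-1/2}\to0$, and Lemma 3.1 gives $\sum_j(E[W_{nj}])^2\le C\varepsilon^k\to0$. Moreover,

$$\sum_jE[W_{nj}^2]=\sum_{N,L=1}^2a_Na_L\int K^*(v)\,K^*\Big(v+\frac{x_N-x_L}\varepsilon\Big)\,\bar p(x_N+\varepsilon v)\,dv .$$

For each $v$ we have $\bar p(x_N+\varepsilon v)\to c(x_N)$, by Lemma 3.1 if $\nu\ge1$ and by (B₃) if $\nu=0$. The convergence is bounded, so the integral with $L=N$ tends to $c(x_N)\int K^*(u)^2du$.

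If $L\ne N$, at least one of the two arguments of $K^*$ has norm at least $\rho=\|x_1-x_2\|/(2\varepsilon)$. The integral is then at most $C\int_{\|v\|\ge\rho}|K^*(v)|\,dv$ in absolute value, and this tends to zero. Lemma 3.2 and the Cramér–Wold device finish the proof. ∎

### 3d. Rate of convergence

**LEMMA 3.3.** *Assume* (A₁)–(A₄)*, $\int K(u)u_i^\nu du=1$, and* (B₁) *with $s$ in place of $\nu$. Then*

$$\sup_x\big|E[\hat p(x)]-\bar p_i^{(\nu)}(x)\big|\le C\varepsilon^{s-\nu}.$$

**PROOF.** Lemma 3.1, with $s$ in place of $\nu$, shows that (B₁) itself holds and that $g=\bar p_i^{(\nu)}$ is bounded and continuous. Apply the fundamental theorem of calculus $\nu$ times to the difference in (3.4). This gives

$$E[\hat p(x)]-g(x)=\int_{[0,1]^\nu}\int K(v)v_i^\nu\{g(x+\varepsilon w)-g(x)\}\,dv\,dt,$$

where $w=v+(t_1+\dots+t_\nu)v_ie_i$, and the outer integral is absent if $\nu=0$.

For fixed $t$, the vector $w$ is linear in $v$ and $\|w\|\le(\nu+1)\|v\|$. By (3.6) with $m=s-\nu$, the expression in braces is a polynomial in $v$ with terms of degrees $1,\dots,s-\nu-1$, plus a remainder bounded by $C(\varepsilon\|v\|)^{s-\nu}$ uniformly in $x$ and $t$. The polynomial contributes nothing by (A₃), and the remainder contributes at most $C\varepsilon^{s-\nu}$ by (A₄). ∎

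**NOTE.** Under these conditions, (3.7) shows that the choice $\varepsilon=n^{-1/(2s+k)}$ gives mean squared error $O(n^{-2(s-\nu)/(2s+k)})$, the rate obtained in SK.

## 4. Existence of families with persistent bias

Corollaries 3.1 and 3.2 of SK assume, in place of (B₃), that the $\nu$th order partials of each density are continuous at $x$. The following example shows that this is not enough.

**PROPOSITION 4.1.** *For all $k$, $\nu$, $i$ and $x$, there are a constant $\gamma>0$ and infinitely differentiable densities $p_1,p_2,\dots$ satisfying* (B₁) *and* (B₂) *such that*

$$E[\hat p(x)]-\bar p_i^{(\nu)}(x)\to-\gamma$$

*whenever $K$ satisfies* (A₁), (A₂) *and $\int K(u)u_i^\nu du=1$, and $\varepsilon\to0$ with $n\varepsilon^{\nu+k}\to\infty$.*

**PROOF.** Let $q$ be the standard normal density on $R^k$. Choose an infinitely differentiable $\varphi$, supported in the unit ball, with $\int\varphi=0$ and $\varphi_i^{(\nu)}(0)=1$. For example, cut off $u_i^\nu/\nu!$ and correct the integral by a bump away from the origin. Choose $\gamma>0$ with $\gamma\sup|\varphi|\le\min_{\|y-x\|\le1}q(y)$, and put

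$$p_j(y)=q(y)+\gamma\,2^{-j\nu}\varphi\big(2^j(y-x)\big).$$

These are densities satisfying (B₁) and (B₂), and $\bar p_i^{(\nu)}(x)=q_i^{(\nu)}(x)+\gamma$ for every $n$. On the other hand, $\int|p_j-q|\le C2^{-j}$, so $\int|\bar p-q|\le C/n$. Since $K^*$ is bounded,

$$|T_\varepsilon\bar p(x)-T_\varepsilon q(x)|\le C(n\varepsilon^{\nu+k})^{-1}\to0 .$$

Theorem 3.1 applied to $q$ now gives $E[\hat p(x)]\to q_i^{(\nu)}(x)$. ∎

The example covers every bandwidth with $n\varepsilon^{2\nu+k}\to\infty$, so quadratic mean consistency fails too.

When $\nu=0$, it also contradicts Corollary 3.3 of SK. Here $K^*=K$ and $\bar p(x)=q(x)+\gamma$, while

$$\int K(v)^2\bar p(x+\varepsilon v)\,dv=\int K(v)^2q(x+\varepsilon v)\,dv+O\big((n\varepsilon^k)^{-1}\big).$$

By the argument of Section 3c, the limiting normal law at $x$ has variance $q(x)\int K^2$, and not the asserted $(q(x)+\gamma)\int K^2$.

## 5. Final Remarks

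In the proof of Theorem 3.1, derivatives in the other coordinates served only to make the integrals converge. If $f$ is integrable and $K$ is bounded, the integrals leading to (3.4) converge automatically. In that case (3.3) holds as soon as $\int|K(u)u_i^\nu|\,du<\infty$ and $f_i^{(\nu)}$ exists everywhere, is bounded, and is continuous at $x$. The function $f$ may then have jumps in the other coordinates.

The proof also covers the kernel $K^{**}$ proposed in Section 5 of SK for a mixed partial of orders $a_1,\dots,a_k$ with sum $\nu$. That kernel is obtained by performing the operation (3.1), with order $a_m$, in each coordinate $m$. The substitution gives (3.4) with $\Delta_{\varepsilon v_i}^\nu$ replaced by the product of the differences of order $a_m$ and step $\varepsilon v_m$ in coordinate $m$. Applying the mean value theorem one coordinate at a time gives (3.5) with right side $v_1^{a_1}\cdots v_k^{a_k}$ times the mixed partial at $\xi$. Hence, if (A₂) holds, $f$ has bounded partials of order $\nu$, and this mixed partial is continuous at $x$, then

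$$\varepsilon^{-(\nu+k)}\int K^{**}(u/\varepsilon)f(x+u)\,du\to\frac{\partial^\nu f}{\partial x_1^{a_1}\cdots\partial x_k^{a_k}}(x)\int K(u)u_1^{a_1}\cdots u_k^{a_k}\,du .$$

## References

P. Billingsley (1995), *Probability and measure*, 3rd ed. (Wiley, New York).

T. Cacoullos (1966), 'Estimation of a multivariate density', *Ann. Inst. Statist. Math.* **18**, 179–189.

A. Goldenshluger and O. Lepski (2014), 'On adaptive minimax density estimation on $R^d$', *Probab. Theory Related Fields* **159**, 479–543; arXiv:1210.1715.

M. V. Johns Jr. and J. R. Van Ryzin (1972), 'Convergence rates for empirical Bayes two-action problems II. Continuous case', *Ann. Math. Statist.* **43**, 934–947.

G. Kerkyacharian, O. Lepski and D. Picard (2001), 'Nonlinear estimation in anisotropic multi-index denoising', *Probab. Theory Related Fields* **121**, 137–170.

K. Mynbaev and C. Martins-Filho (2010), 'Bias reduction in kernel density estimation via Lipschitz condition', *J. Nonparametr. Statist.* **22**, 219–235.

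K. Mynbaev, C. Martins-Filho and A. Aipenova (2016), 'A class of nonparametric density derivative estimators based on global Lipschitz conditions', *Advances in Econometrics* **36**, 591–615.

E. Parzen (1962), 'On estimation of a probability density function and mode', *Ann. Math. Statist.* **33**, 1065–1076.

R. S. Singh (1977), 'Improvement on some known nonparametric uniformly consistent estimators of derivatives of a density', *Ann. Statist.* **5**, 394–399.

C. Strähl, J. F. Ziegel and L. Dümbgen (2018), 'Local estimation of a multivariate density and its derivatives', arXiv:1812.09322.

V. Susarla and S. Kumar (1975), 'Estimation of partial derivatives of the average of densities belonging to a family of densities', *J. Austral. Math. Soc. Ser. A* **20**, 230–241.
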